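\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\trees}{\mathcal{T}}
\newcommand{\pt}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Counting the Spanning Trees of a Sparse Graph Exactly,\\ Faster than Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
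We show that Laplacian solvers speed up the \emph{exact} counting of spanning trees.
Let $\omega>2$ be any feasible exponent of matrix multiplication.
Given a connected graph with $n$ vertices, $m\le n^{\omega-1}$ edges and polynomially bounded positive integer weights, our Monte Carlo algorithm outputs every digit of its weighted spanning tree count in
$\Ot(n^{4/3}m^{1-1/(3(\omega-1))})$ bit operations.
The same bound holds for the determinant of an SDDM matrix with $m$ polynomially bounded nonzero integer entries.
For $m=\Ot(n)$ it is $\Ot(n^{13/6})$ with schoolbook matrix multiplication, $O(n^{2.091})$ with $\omega=2.372$, and $O(n^{2.067})$ with the recently announced exponent $9/4$.
The best bound we know of before this work is $\Ot(n^{\omega})$, which is that of general integer matrices.

Under the same assumptions we compute the sandpile group in $\Ot(n^{3/2}m^{1-1/(2(\omega-1))})$ bit operations.
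We also show that, under the $k$-Cycle Hypothesis, the exponent for exact counting in sparse graphs with polynomially bounded weights is at least $2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

By Kirchhoff's theorem, the total weight $\trees_G$ of the spanning trees of a graph $G$ is
\[
\trees_G=\det\left(L^G_{-n}\right),
\]
where $L^G_{-n}$ is the Laplacian with its last row and column deleted.
Linear systems in this matrix can be solved to high accuracy in nearly linear time~\cite{ST14}.
It is natural to ask whether its determinant is also easier than that of an arbitrary matrix.

Durfee, Peebles, Peng and Rao~\cite{DPPR17} showed that it is, if one accepts an approximation.
They estimate $\trees_G$ within a factor $1\pm\delta$ in $\Ot(n^2\delta^{-2})$ time, and this has since been improved to $\Ot(m+n^{3/2}\delta^{-1})$~\cite{LY26}.
They also pointed out that the available high-accuracy determinant algorithms gain nothing from sparsity.
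This has remained so for the exact count.
The integer $\trees_G$ can have $\Omega(n)$ digits even in an unweighted cubic graph, and the approximation algorithms deliver $O(\log n)$ of them in polynomial time.
Sparse methods find $\trees_G$ modulo one small prime in $\Ot(mn)$ time~\cite{Wie86}, but about $n$ primes are needed.
As far as we know, the fastest way to count the spanning trees of a general cubic graph has been to run a dense integer determinant algorithm, which takes $\Ot(n^{\omega})$ bit operations~\cite{Sto05}.

In this paper we obtain all the digits for a little more than the cost of computing the count modulo one prime.
The object we work with is the \emph{sandpile group} $\Z^{n-1}/L^G_{-n}\Z^{n-1}$, whose order is $\trees_G$.
A Laplacian solver, run to $\Ot(n)$ bits of precision, reveals the largest cyclic factor of this group.
The difficulty is that there may be $\Omega(n)$ other factors.
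We reach them through random low-rank perturbations that are tiny over the reals, so that the solver still works, but that remove a chosen number of cyclic factors at each prime.

\subsection{Our Results}

Throughout, $\omega\in(2,3]$ is any constant such that two $w\times w$ matrices of $L$-bit integers can be multiplied in $w^{\omega}L\cdot\mathrm{polylog}(wL)$ bit operations.
One may take $\omega=3$, or $\omega=2.372$~\cite{ADV25}, or, by a recent preprint~\cite{Ope26}, any $\omega>9/4$.
The notation $\Ot$ hides powers of $\log n$.
``With high probability'' means with probability $1-n^{-\gamma}$ for any desired constant $\gamma$.

\begin{theorem}
\label{thm:count}
Let $G$ be a connected undirected graph with $n$ vertices, $m\le n^{\omega-1}$ edges and positive integer weights bounded by $n^{O(1)}$.
There is a Monte Carlo algorithm that outputs the integer $\trees_G$ with high probability in
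\[
\Ot\left(n^{4/3}\,m^{1-\frac{1}{3(\omega-1)}}\right)
\]
bit operations.
The same holds for the determinant of an integer SDDM matrix with $m\le n^{\omega-1}$ nonzero entries of magnitude $n^{O(1)}$.
\end{theorem}

\begin{theorem}
\label{thm:smith}
Under the assumptions of Theorem~\ref{thm:count}, the invariant factors of the sandpile group of $G$, or the Smith normal form of the SDDM matrix, can be computed with high probability in
$\Ot\big(n^{3/2}m^{1-\frac{1}{2(\omega-1)}}\big)$ bit operations.
\end{theorem}

Both bounds are polynomially smaller than $n^{\omega}$ whenever $m\le n^{\omega-1-\Omega(1)}$, whatever the value of $\omega>2$.
For $m=\Ot(n)$ the exponents of $n$ are as follows, rounded up.
\begin{center}
\begin{tabular}{l|ccc}
 & $\omega=3$ & $\omega=2.372$ & $\omega=2.251$\\ \hline
Dense determinant and Smith form~\cite{Sto05,BLS20} & $3$ & $2.372$ & $2.251$\\
Spanning tree count (Theorem~\ref{thm:count}) & $2.167$ & $2.091$ & $2.067$\\
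Sandpile group (Theorem~\ref{thm:smith}) & $2.25$ & $2.136$ & $2.101$
\end{tabular}
\end{center}
In particular, our counting algorithm with schoolbook matrix multiplication is asymptotically faster than the dense algorithm with any known exponent.
The only thing we use about Laplacians is that they are polynomially conditioned and have a fast solver. Theorem~\ref{thm:general} states the result in that generality.

We do not reach $\Ot(mn)$ in the worst case.
However, a short reduction shows that little room is left.
The \emph{$k$-Cycle Hypothesis}~\cite{AHR19}, which we take for randomized algorithms, says that for every $\epsilon>0$ there is a $k$ such that a directed $k$-cycle in an $m$-edge graph cannot be detected in $O(m^{2-\epsilon})$ time.

\begin{theorem}
\label{thm:lower}
Under the $k$-Cycle Hypothesis, for every $\epsilon>0$ there is a constant $C$ such that $\trees_G$ cannot be computed in $O(n^{2-\epsilon})$ time for graphs with $O(n)$ edges and positive integer weights at most $n^C$.
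\end{theorem}

\subsection{Prior Work}

\subsubsection{Counting Spanning Trees}

The approximation algorithm of~\cite{DPPR17} was followed by those of~\cite{CGP18,LPY25,LY26}, and by that of~\cite{LS23} for expanders.
All of them depend polynomially on $1/\delta$.
For planar graphs, nested dissection~\cite{LRT79} gives the exact count in $O(n^{\omega/2})$ arithmetic operations, and hence in $\Ot(n^{1+\omega/2})$ bit operations.
Theorem~\ref{thm:count} has a smaller exponent than this and does not need separators.

\subsubsection{Integer Determinants}

Storjohann~\cite{Sto05} computes the determinant of a matrix with small integer entries in $\Ot(n^\omega)$ bit operations.
Birmpilis, Labahn and Storjohann~\cite{BLS20} do the same for the Smith form.
For matrices with $m$ nonzero entries, block Krylov methods give $\Ot(n^{2-1/\omega}m)$~\cite{EGG07}, which is above $n^{2.5}$.
Sparse linear systems can be solved \emph{approximately} in less than matrix multiplication time~\cite{PV21,Kel26}, but those results do not give exact determinants.

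We build on several ideas from this literature.
\begin{itemize}
\item The denominator of the solution of a random linear system reveals the largest invariant factor~\cite{ABM99}, and several right-hand sides reveal several factors~\cite{SW04,DU06}.
\item Eberly, Giesbrecht and Villard~\cite{EGV00} reach any chosen invariant factor through a random low-rank perturbation, and find all of them by binary search. Villard~\cite{Vil00} does the same for black-box matrices over a field. The search needs $\Ot(\sqrt n)$ exact solves, so even at $\Ot(mn)$ per solve it gives only $\Ot(mn^{3/2})$.
\item Later invariant factors are shorter, so more of them can be extracted at once. This trade-off drives~\cite{Sto05,BLS20}.
\item Iterative refinement with exact residuals turns a numerical solver into an exact one~\cite{Wan06}.
\item Unknown multiplicities can be pinned down by evaluating determinants in a finite field, as is done for characteristic polynomials in~\cite{DPS09}. Splitting a modulus only when its prime factors behave differently is the idea of dynamic evaluation~\cite{DDD85}.
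\end{itemize}
We add three things.
The first is a structured perturbation that keeps the solver usable and shifts the invariant factors by a separately chosen amount at each prime.
The second is a way to read many consecutive factors from low-precision solves.
The third is a way to compute the product of the late factors without finding them individually and without factoring integers.

\subsection{Organization}

Section~\ref{sec:background} fixes notation and lists the results that we cite.
Section~\ref{sec:sketch} outlines the algorithm.
Sections~\ref{sec:shift}, \ref{sec:window} and~\ref{sec:tail} develop the three ingredients above, and Section~\ref{sec:det} combines them.
Section~\ref{sec:lower} proves the lower bound.
Two routine proofs are in Appendix~\ref{sec:deferred}.

\section{Background}
\label{sec:background}

Logarithms are to base $2$, norms are Euclidean or spectral, and $n$ is assumed to be large.

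\subsection{Graphs, Matrices, and Solvers}

An SDDM matrix is a positive definite, symmetric, diagonally dominant matrix with nonpositive off-diagonal entries.
The integer SDDM matrices are exactly the matrices $L^G_{-n}$ of connected graphs with positive integer weights.
The diagonal entries of $(L^G_{-n})^{-1}$ are effective resistances, which are at most $n$, so this inverse has norm at most $n^2$.

\begin{definition}
\label{def:solvable}
Fix a constant $C$, and let $S\ge n$.
A nonsingular matrix $M\in\Z^{n\times n}$ is \emph{$S$-solvable} if it has $O(S)$ nonzero entries, satisfies $\norm M,\norm{M^{-1}}\le n^C$, and comes with the following routine, both for $M$ and for $M^\top$.
Given a vector $b$ of $O(\log n)$-bit integers, the routine uses $\Ot(S)$ bit operations, and with probability at least $1/2$ returns a vector $x$ of $\mathrm{polylog}(n)$-bit fixed-point numbers with $\norm{Mx-b}\le\norm b/4$.
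\end{definition}

The residual can be checked exactly. So by repeating the routine $O(\log n)$ times we may assume that all of our calls to it succeed.

\begin{fact}[\cite{ST14,KOSZ13}]
\label{fact:solver}
An integer SDDM matrix with $m$ nonzero entries of magnitude $n^{O(1)}$ is $m$-solvable.
\end{fact}

Indeed, these solvers reach inverse polynomial relative error in $\Ot(m)$ operations on numbers with polylogarithmically many bits.

\subsection{Invariant Factors}

For a rational matrix $Y\in\Q^{a\times b}$, let $\Gamma(Y)=(Y\Z^b+\Z^a)/\Z^a$.
Write this finite group as $\bigoplus_i\Z/\delta_i(Y)$ with $\delta_{i+1}(Y)\mid\delta_i(Y)$, and pad the list with ones.
If $qY$ is integral, then the Smith form of $qY$ over $\Z/q$ has diagonal entries $q/\delta_i(Y)$.
So the $\delta_i$ are unchanged by transposing $Y$, by adding an integer matrix, and by multiplying on either side by an integer matrix that is invertible modulo $q$.
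The $i$th invariant factor of a subgroup or a quotient of a finite abelian group divides that of the group.

For a nonsingular $A\in\Z^{n\times n}$ we put $s_i(A)=\delta_i(A^{-1})$.
These are the entries of the Smith form of $A$, \emph{largest first}, and $s_i(A)=1$ for $i>n$.
Their product is $|\det A|$.
For our $S$-solvable input $M$ we write $s_i=s_i(M)$ and $h=\lceil Cn\log n\rceil$. Then
\begin{equation}
\label{eq:size}
\log|\det M|\le h,\qquad \log s_i\le h/i .
\end{equation}

Let $v_p$ be the $p$-adic valuation, and $\Z_{(p)}$ the ring of rationals with denominator prime to $p$.
For a fixed prime $p$ and $t\ge1$, putting $A$ in Smith form shows that
\begin{equation}
\label{eq:Nt}
N_t(A):=\#\{i:\ p^t\mid s_i(A)\}
=\dim_{\F_p}\left\{x\bmod p:\ x\in\Z_{(p)}^n,\ Ax\equiv0 \pmod{p^t}\right\}.
\end{equation}
For positive integers $x$ and $b$, we write $x\pt b$ for the largest divisor of $x$ all of whose prime factors divide $b$.
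It equals $\gcd(x,b^{\lceil\log x\rceil})$, so it can be computed without factoring.

\begin{fact}
\label{fact:tools}
The following bounds hold for integers with $n^{O(1)}$ bits.
\begin{enumerate}
\item[(a)] The Smith form of a $w\times w$ matrix over $\Z/q$, with invertible transformation matrices, can be computed in $\Ot(w^\omega\log q)$ bit operations~\cite[Chapter 7]{Sto00}.
\item[(b)] For a prime $Q\ge n^{3}$, the determinant of an $n\times n$ matrix over $\F_Q$ can be computed with high probability from $\Ot(n)$ matrix-vector products and $\Ot(n^2)$ further field operations~\cite{Wie86,KS91}.
\item[(c)] Nearly linear time suffices for integer arithmetic, gcds, Toeplitz matrix-vector products, and recovering a fraction with denominator at most $2^H$ from an approximation within $2^{-2H-2}$~\cite{GG13}.
It also suffices to write an integer $b>1$ as a power of its \emph{root}, an integer that is not a perfect power~\cite{Ber98}, and to compute a \emph{coprime base} of given integers~\cite{Ber05}. The latter is a set of pairwise coprime integers above $1$, with the same prime factors as the inputs, such that each input is a product of their powers.
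\end{enumerate}
\end{fact}

\subsection{Random Toeplitz Matrices}

Let $P$ be a power of two of size $n^{\Theta(1)}$, with a sufficiently large exponent, and let
\[
\rho=4\log P=O(\log n).
\]
A \emph{random prime} is a uniformly random prime in $(P,2P]$.
A \emph{random Toeplitz matrix} has independent diagonals, each uniform in $\{0,\dots,P^4-1\}$.
Each probabilistic step below fails with probability $\Ot(n^3/P)$, and there are $\Ot(n)$ such steps. So with high probability none of them fails.

We first analyze Toeplitz matrices with diagonals uniform in $\F_p$.
If $T$ is such an $a\times b$ matrix, then $Ty$ is uniform for each fixed $y\neq0$, because the map from the diagonals to $Ty$ is triangular of full rank.
The same is true of $T^\top$.
A union bound over kernel vectors then shows that, for a fixed $r\times a$ matrix $\Pi$ of rank $r$,
\begin{equation}
\label{eq:rank}
\Pr\left[\operatorname{rank}(\Pi T)<\min(r,b)\right]\le p^{-|r-b|}.
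\end{equation}
The next lemma, proved in Appendix~\ref{sec:deferred}, transfers such estimates to the integers.
A \emph{rank event at $p$} says that each of at most three matrices has at least a prescribed rank over $\F_p$.
These matrices have dimensions at most $2n$, and their entries are polynomials of degree at most $2$ in at most $4n$ variables.

\begin{lemma}
\label{lem:transfer}
Let $\mathcal P$ be a set of primes, of which $\Ot(n^2)$ exceed $P$.
For each $p\in\mathcal P$, let $\mathcal E_p$ be a rank event at $p$ that fails with probability at most $4/P^2$ when the variables are independent and uniform in $\F_p$.
If the variables are instead independent and uniform in $\{0,\dots,P^4-1\}$, then all the $\mathcal E_p$ hold with probability $1-\Ot(n^3/P)$.
\end{lemma}

\section{Sketch of the Results}
\label{sec:sketch}

Call $\Ot(Sn)$ bit operations one \emph{round}.
This is the cost of solving one linear system exactly, or of computing one determinant modulo a small prime.
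We will compute $\prod_i s_i$ in $\Ot((n/w)^{1/3})$ rounds, where $w\approx S^{1/(\omega-1)}$.

\subsection{Shifts and Windows}

Consider $A=2^\kappa M+UDV^\top$, where $U$ and $V$ are random $n\times k$ Toeplitz matrices and $D$ is diagonal.
For large $\kappa$ this matrix is very close to a multiple of $M$, so we can solve systems in it.
Modulo a prime, however, the perturbation is not small at all.
It deletes the first $k$ invariant factors and moves the others forward by $k$ places.
The determinant barely changes, so the deleted mass has to reappear somewhere. We show that it reappears only in the first $\rho$ factors of $A$.

These $\rho$ factors have $\Ot(n)$ bits, and we find them with $O(\rho)$ exact solves.
We then eliminate them from a random projection of $A^{-1}$.
By~\eqref{eq:size}, what remains has denominators of $\Ot(n/k)$ bits, so low-precision solves determine it.
The elimination needs only the leading fractional digits of a rank-$\rho$ matrix of long numbers, and these can be obtained by matrix multiplication.
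For $k\ge w$, one round therefore yields a \emph{window} of $w$ consecutive invariant factors.
The first $c$ factors cost about $c/w$ rounds.

\subsection{The Tail}

Beyond position $c$, all factors divide a number $\sigma$ of $\Ot(n/c)$ bits, and we only need their product.
If some entries of $D$ are divisible by a high power of $p$, the corresponding part of the perturbation has no effect at $p$.
In this way we can shift different primes by different amounts. We use this twice.
\begin{enumerate}
\item All primes can run their own binary searches at once. After $\Ot(r)$ rounds this finishes every prime whose exponent in $\sigma$ is below $r$.
\item At most $(\log\sigma)/r$ primes remain. For such a prime, the ratio of two perturbed determinants, with their first $\rho$ factors removed, is a power of that prime. Its exponent can be read off modulo a random prime.
\end{enumerate}
We cannot factor $\sigma$, so both steps work with coprime divisors of $\sigma$, which we split when their primes behave differently.
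With $r\approx\sqrt{n/c}$, the tail costs about $\sqrt{n/c}$ rounds.
This equals $c/w$ at $c=n^{1/3}w^{2/3}$.

\section{Shifting the Invariant Factors}
\label{sec:shift}

From now on $M$ is $S$-solvable. The perturbation is specified by the following data.

\begin{definition}
\label{def:plan}
A \emph{plan} consists of integers $0\le k<n$ and $\beta\ge1$ with $(k+1)\beta=\Ot(n)$, positive integers $d_1,\dots,d_k\le2^\beta$, and a \emph{depth} $j_p\in\{0,\dots,k\}$ for every prime $p$.
We require that $j_2=k$, and that for every $p$,
\[
p\nmid d_i\quad\text{for } i\le j_p,
\qquad
v_p(d_i)>v_p(s_{j_p+1})\quad\text{for } j_p<i\le k.
\]
\end{definition}

The depths are used only in the analysis.
The simplest plan has $d_i=1$ for all $i$ and $j_p=k$ for all $p$.

\begin{algorithm}[ht]
\caption{$\textsc{Perturb}(M,k,\beta,d)$}
Set $\ell\gets\beta+\lceil\log(8n^{2C+2}P^9)\rceil$, $\kappa\gets2\ell$ and $M'\gets2^\kappa M$\;
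Draw independent random Toeplitz matrices $U,V\in\Z^{n\times k}$ and random primes $z_1,\dots,z_k$\;
Set $D\gets\diag(d_1z_1,\dots,d_kz_k)$\;
Output $A=M'+UDV^\top$, stored in this factored form\;
\end{algorithm}

Note that $s_i(M')=2^\kappa s_i$ for $i\le n$, and $s_i(M')=1$ for $i>n$.

\begin{theorem}
\label{thm:shift}
For any plan, with high probability the output of $\textsc{Perturb}$ satisfies
\[
v_p\left(s_i(A)\right)=v_p\left(s_{i+j_p}(M')\right)
\qquad\text{for all primes $p$ and all $i>\rho$.}
\]
\end{theorem}

We first record the properties of $A$ over the reals.
We then treat the set $\mathcal P$ of primes that are at most $P$ or divide $\det M$, and finally all other primes.

\subsection{The Perturbation over the Reals}

Let $u_i$ and $v_i$ be the columns of $U$ and $V$. Put $E_t=\sum_{i\le t}d_iz_iu_iv_i^\top$ and $A_t=M'+E_t$, so that $A_0=M'$ and $A_k=A$.
We have $\norm{E_t}\le2^{\beta+1}n^2P^9$. Hence
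\begin{equation}
\label{eq:small}
A_t=(I+F_t)M',\qquad \norm{F_t}\le2^{-\ell-1}\le\frac1{2n},
\end{equation}
and the same holds for the transposes.
So $\det A_t/\det M'\in[1/2,2]$.
In particular $\det A_t$ has the sign of $\det M$, and it has $\Ot(n^2)$ bits.

\begin{lemma}
\label{lem:solve}
For every outcome of $\textsc{Perturb}$:
\begin{enumerate}
\item[(a)] $\log s_1(A)\le H$, where $H:=h+1+\kappa(k+1)=\Ot(n)$.
\item[(b)] Given a vector $b$ of $O(\log n)$-bit integers and $B\le n^{O(1)}$, we can compute $A^{-1}b$ and $A^{-\top}b$ within $2^{-B}$ in $\Ot(S(B+\beta))$ bit operations.
\end{enumerate}
\end{lemma}

\begin{proof}
The integer kernel of $V^\top$ is a direct summand of $\Z^n$ of rank at least $n-k$, and $A$ vanishes on it modulo $2^\kappa$.
By~\eqref{eq:Nt}, $2^\kappa$ divides $s_1(A),\dots,s_{n-k}(A)$.
Therefore $s_1(A)\le|\det A|\,2^{-\kappa(n-k-1)}\le2^H$.
Part (b) is iterative refinement, and is proved in Appendix~\ref{sec:deferred}.
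\end{proof}

\subsection{Small Primes and Divisors of the Determinant}

\begin{lemma}
\label{lem:local}
Fix a prime $p$, and fix $z_1,\dots,z_k$ different from $p$.
There is a rank event at $p$, in the diagonals of $U$ and $V$, that implies the conclusion of Theorem~\ref{thm:shift} for $p$.
It fails with probability at most $4/P^2$ when the diagonals are uniform in $\F_p$.
\end{lemma}

\begin{proof}
Write $j=j_p$ and $N_t=N_t(M')$.
Let $\tau\ge1$ be the least integer with $N_\tau<j+\rho/2$.
It suffices to show that
\begin{equation}
\label{eq:goal}
N_t(A)=N_t-j\quad\text{for }1\le t<\tau,\qquad N_\tau(A)\le\rho .
\end{equation}
Indeed, let $i>\rho$.
For $t<\tau$, \eqref{eq:goal} says that $p^t$ divides $s_i(A)$ if and only if it divides $s_{i+j}(M')$.
For $t\ge\tau$ it divides neither.

Since $N_t\le j$ for $t=v_p(s_{j+1}(M'))+1$, we have $\tau\le v_p(s_{j+1}(M'))+1$.
So $p^\tau\mid d_i$ for all $i>j$. (For $p=2$ there is no such $i$.)
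By~\eqref{eq:Nt}, statement~\eqref{eq:goal} depends only on $A$ modulo $p^\tau$.
We may therefore keep only the first $j$ columns of $U$ and $V$, which are again Toeplitz, and assume that $D$ is $j\times j$ and invertible over $\Z_{(p)}$.

Change bases over $\Z_{(p)}$ so that $M'=\diag(p^{e_1},\dots,p^{e_n})$ with $e_1\ge\dots\ge e_n$.
This multiplies $U$ and $V$ on the left by fixed invertible matrices.
Modulo $p$, the vectors $Uy$ and $V^\top x$ remain uniform and independent for fixed nonzero $x$ and $y$.
Let $U_r$ and $V_r$ denote the first $r$ rows of $U$ and $V$.

We will use one consequence of Markov's inequality.
If a random matrix over $\F_p$ has at most $2p^{\rho/2}$ nonzero kernel vectors in expectation, then its nullity exceeds $\rho$ with probability at most $2p^{-\rho/2}\le2/P^2$.

\emph{Case $\tau=1$.}
The event is that $A$ has nullity at most $\rho$ modulo $p$, which is~\eqref{eq:goal}.
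For nonzero $x\in\F_p^n$, we split according to whether $V^\top x=0$ and get
\[
\Pr[Ax=0]\le p^{-j}\cdot\mathbf 1[M'x=0]+p^{-n}.
\]
The sum over $x$ is at most $p^{N_1-j}+1\le2p^{\rho/2}$, as required.

\emph{Case $\tau\ge2$.}
Let $r=N_{\tau-1}$, so that $r\ge j+\rho/2$.
Let $J=\diag(p^{e_i-\tau+1})_{i\le r}$ modulo $p$. It has nullity $N_\tau$.
The event is that, modulo $p$, the matrices $U_r$ and $V_r$ have rank $j$, and
\[
K=\begin{pmatrix}J&U_r\\V_r^\top&0\end{pmatrix}
\]
has nullity at most $\rho$.
By~\eqref{eq:rank}, each of the first two conditions fails with probability at most $p^{-\rho/2}\le1/P^2$.
For the third, we count nonzero kernel vectors $(x,y)\in\F_p^r\times\F_p^j$ in expectation.
Those with $y=0$ contribute at most $p^{N_\tau-j}$.
Those with $x=0$ contribute at most $p^{j-r}$.
The rest contribute at most $p^{r+j}\cdot p^{-r}p^{-j}=1$.
The total is at most $2p^{\rho/2}$. So the event fails with probability at most $4/P^2$.

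Assume that it holds. Let $1\le t<\tau$ and $Ax\equiv0\pmod{p^t}$.
The first $r$ coordinates give $U_rDV^\top x\equiv0\pmod{p^t}$.
As $U_r$ has a left inverse over $\Z_{(p)}$, we get
\begin{equation}
\label{eq:both}
V^\top x\equiv0\quad\text{and hence}\quad M'x\equiv0\pmod{p^t}.
\end{equation}
Thus $x\bmod p$ is supported on the first $N_t$ coordinates and lies in the kernel of $V_{N_t}^\top$.
This matrix has rank $j$ modulo $p$ because $N_t\ge r$. So $N_t(A)\le N_t-j$.
Conversely, the kernel of $V_{N_t}^\top$ over $\Z_{(p)}$ is a direct summand of rank $N_t-j$. Its vectors, padded with zeros, satisfy $Ax\equiv0\pmod{p^t}$.
This proves the first half of~\eqref{eq:goal}.

Finally let $Ax\equiv0\pmod{p^\tau}$.
By~\eqref{eq:both} with $t=\tau-1$, the vector $x\bmod p$ is supported on the first $r$ coordinates, and $y=DV^\top x/p^{\tau-1}$ lies in $\Z_{(p)}^j$.
Let $\bar x\in\F_p^r$ and $\bar y\in\F_p^j$ be the reductions.
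Then $V_r^\top\bar x=0$. Dividing the first $r$ coordinates of $Ax$ by $p^{\tau-1}$ gives $J\bar x+U_r\bar y=0$.
So $\bar x$ lies in a projection of the kernel of $K$, and $N_\tau(A)\le\rho$.
\end{proof}

\subsection{All Other Primes}

The new prime factors of $\det A$ depend on the random choices, so we cannot take a union bound over them in advance.
This is the reason for the multipliers $z_i$.

\begin{lemma}
\label{lem:sieve}
For any fixed $U$ and $V$, with high probability $A$ has nullity at most $1$ modulo every prime $p\notin\mathcal P$.
\end{lemma}

\begin{proof}
We reveal $z_1,z_2,\dots$ in turn and show the property for each $A_t$.
It holds for $A_0=M'$. Suppose that it holds for $A_{t-1}$, and let $p\notin\mathcal P$.
If $p\nmid\det A_{t-1}$, a rank-one update leaves nullity at most $1$.

Otherwise $p$ is one of the $\Ot(n^2)$ prime factors of $\det A_{t-1}$, all of which are fixed before $z_t$ is drawn.
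Choose an $(n-1)\times(n-1)$ minor of $A_{t-1}$ that is nonzero modulo $p$.
The same minor of $A_t$ is an affine function of $z_t$ with nonzero constant term, so it vanishes on at most one residue class.
Since $p>P$, that class contains at most one of the $\Omega(P/\log P)$ possible values of $z_t$.
A union bound over these $p$ and over $t$ gives failure probability $\Ot(n^3/P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
With high probability no $z_i$ divides $\det M$, and then no $z_i$ lies in $\mathcal P$.
Conditioned on such values, Lemmas~\ref{lem:local} and~\ref{lem:transfer} give the conclusion for all $p\in\mathcal P$.
For $p\notin\mathcal P$, both sides are zero by Lemma~\ref{lem:sieve}.
\end{proof}

\section{Reading a Window of Invariant Factors}
\label{sec:window}

We now compute the leading invariant factors of a perturbed matrix.
Apart from $O(\rho)$ solves, the precision is governed by $s_{\rho+1}(A)$, which can be much shorter than $s_1(A)$.

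\begin{theorem}
\label{thm:leading}
Let $A$ be an output of $\textsc{Perturb}$, let $\rho<W\le n$, and let $L=1+\lceil\log s_{\rho+1}(A)\rceil$.
With high probability, $\textsc{Leading}(A,W)$ outputs $s_1(A),\dots,s_W(A)$ in
\[
\Ot\left(Sn+SW(L+\beta)+W^\omega L+nW^{\omega-1}\right)
\]
bit operations. For $W=\rho+1$ this is $\Ot(Sn)$.
\end{theorem}

\begin{algorithm}[ht]
\caption{$\textsc{Leading}(A,W)$}
Draw independent random Toeplitz $X,X'\in\Z^{n\times(W+\rho)}$. Let $Y$ denote $X^\top A^{-1}X'$, and $Y_0$ its leading block of order $2\rho+1$\;
Compute the first $2\rho+1$ rows and columns of $Y$ exactly\;
Compute $g_i=\delta_i(Y_0)$ for all $i$, and set $\sigma\gets g_{\rho+1}$. Apply the Smith transformations of $g_1Y_0$ over $\Z/g_1$ to these rows and columns, and reduce them modulo $1$, so that the leading block of $Y$ becomes $\diag(1/g_i)$\;
For all $a,b>\rho$, compute $Z_{ab}=Y_{ab}-\sum_{i\le\rho}(g_iY_{ai})Y_{ib}$ modulo $1$, within $1/(4\sigma)$\;
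Round to obtain $\sigma Z$ modulo $\sigma$, and compute its Smith form\;
Output $g_1,\dots,g_\rho,\delta_1(Z),\dots,\delta_{W-\rho}(Z)$\;
\end{algorithm}

Correctness rests on the fact that random projections keep the leading factors.

\begin{lemma}
\label{lem:project}
Let $Y\in\Q^{a\times n}$ have $\log\delta_1(Y)=\Ot(n)$. Let $u\le n$, and let $T$ be a random $n\times(u+\rho)$ Toeplitz matrix.
With high probability $\delta_i(YT)=\delta_i(Y)$ for all $i\le u$.
\end{lemma}

\begin{proof}
Since $\Gamma(YT)\subseteq\Gamma(Y)$, we have $\delta_i(YT)\mid\delta_i(Y)$.
Write $Y=R_1\Lambda R_2$, where $R_1$ and $R_2$ are unimodular and $\Lambda$ is diagonal with denominators $\delta_1(Y),\delta_2(Y),\dots$.
By~\eqref{eq:rank} and Lemma~\ref{lem:transfer}, with high probability the first $u$ rows of $R_2T$ have rank $u$ modulo every prime $p\mid\delta_1(Y)$.
These rows then define a surjection modulo every power of $p$.
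So $\Gamma(YT)\cong\Gamma(\Lambda R_2T)$ maps onto the $p$-part of $\bigoplus_{i\le u}\Z/\delta_i(Y)$.
This gives the reverse divisibility.
\end{proof}

The terms subtracted in Line 4 are products of $\Ot(n)$-bit numbers.
Writing them all down would take $\Ot(nW^2)$ time, which the next lemma avoids.

\begin{lemma}
\label{lem:outer}
Suppose we are given $O(W)$ integers $\alpha_a\in[0,2^H]$, and $O(W)$ rationals $\theta_b\in[0,1)$ with denominators at most $2^H$.
All products $\alpha_a\theta_b$ can be computed modulo $1$, within $2^{-B}$, in $\Ot(W^\omega B+W^{\omega-1}H)$ bit operations.
\end{lemma}

\begin{proof}
Let $\lambda=\lceil(H+1)/W\rceil$, and write $\alpha_a=\sum_{t<W}\alpha_{at}2^{\lambda t}$ with integer digits $0\le\alpha_{at}<2^\lambda$.
With braces denoting the fractional part,
\[
\alpha_a\theta_b\equiv\sum_{t<W}\alpha_{at}\left\{2^{\lambda t}\theta_b\right\}\pmod1 .
\]
Truncating each fractional part to $\lambda+B+\lceil\log W\rceil$ bits changes the sum by at most $2^{-B}$.
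The truncated values are substrings of the binary expansions of the $\theta_b$, and these expansions cost $\Ot(W(H+B))$ in total.
The sums are then the entries of one product of matrices with dimensions $O(W)$ and entries of $\Ot(\lambda+B)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leading}]
\textbf{Correctness.}
Apply Lemma~\ref{lem:project} on the right and then on the left, once with $u=W$ and once with $u=\rho+1$.
With high probability, $\delta_i(Y)=s_i(A)$ for $i\le W$, and $g_i=s_i(A)$ for $i\le\rho+1$.
In particular $g_1Y$ is integral, so Line 3 does not change any $\delta_i(Y)$.

Let $Y^{(1)}$ be the matrix after Line 3. For $i\le\rho$ define
\[
Y^{(i+1)}_{ab}=Y^{(i)}_{ab}-\left(g_iY^{(i)}_{ai}\right)Y^{(i)}_{ib}\qquad(a,b>i).
\]
The leading block is diagonal, so these updates do not alter any row or column of index at most $\rho$.
Hence $Y^{(\rho+1)}=Z$.

We claim that the invariant factors of $\Gamma(Y^{(i)})$ are $\delta_i(Y),\delta_{i+1}(Y),\dots$.
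Suppose this holds for some $i\le\rho$.
Then $g_iY^{(i)}$ is integral, and the corner entry of $Y^{(i)}$ is $1/g_i$.
So integer row and column operations turn $Y^{(i)}$ into the block diagonal matrix with blocks $1/g_i$ and $Y^{(i+1)}$.
Thus $\Gamma(Y^{(i)})\cong\Z/g_i\oplus\Gamma(Y^{(i+1)})$, which gives the claim for $i+1$.

Therefore $\delta_i(Z)=\delta_{i+\rho}(Y)$ for all $i$.
In particular $\sigma Z$ is integral. So the rounding in Line 5 is exact, and the output is correct.

\textbf{Running time.}
The entries of $Y$ have denominators at most $2^H$.
So Line 2 needs $O(\rho)$ solves with $A$ and $A^\top$ to $O(H)$ bits, which cost $\Ot(Sn)$ by Lemma~\ref{lem:solve}.
In Line 3, $g_1$ is the common denominator of $Y_0$, and the rest is $\Ot(W)$ operations on $\Ot(n)$-bit numbers.
In Line 4, the entries of $Y$ that are not known exactly were untouched by Line 3.
We get them from $O(W)$ solves to $L+O(\log n)$ bits, at cost $\Ot(SW(L+\beta))$.
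The subtracted terms take $\rho$ applications of Lemma~\ref{lem:outer} with $B=L+O(\log n)$.
Line 5 costs $\Ot(W^\omega L)$ by Fact~\ref{fact:tools}(a).
The last statement of the theorem follows from $L,\beta=\Ot(n)$.
\end{proof}

\begin{corollary}
\label{cor:window}
With high probability, the factors $s_1,\dots,s_\rho$ can be computed in $\Ot(Sn)$ bit operations.
For $\rho<i\le n$ and $1\le u\le\min(i,n-i+1)$, the window $s_i,\dots,s_{i+u-1}$ can be computed with high probability in $\Ot(Sn+nu^{\omega-1})$ bit operations.
\end{corollary}

\begin{proof}
For the first statement take $k=0$, so that $A=2^\kappa M$, and call $\textsc{Leading}(A,\rho+1)$.
For the second, use the plan with $k=i-\rho-1$, $\beta=1$ and $d_1=\dots=d_k=1$, and call $\textsc{Leading}(A,\rho+u)$.
By Theorem~\ref{thm:shift}, its last $u$ outputs are $2^\kappa s_i,\dots,2^\kappa s_{i+u-1}$.
Here $\kappa=O(\log n)$, so~\eqref{eq:size} gives $L=\Ot(n/i)=\Ot(n/u)$.
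\end{proof}

\section{Multiplying the Late Invariant Factors}
\label{sec:tail}

Windows alone would need $n/w$ rounds to cover all indices.
For large indices we compute only the product, one dyadic block at a time.

\begin{theorem}
\label{thm:tail}
Let $2\rho<c<c'\le\min(2c,n)$.
The odd part of $\prod_{c<i\le c'}s_i$ can be computed with high probability in $\Ot(Sn\sqrt{n/c})$ bit operations.
\end{theorem}

Throughout this section, $\sigma$ is the odd part of $s_{c-\rho}$, which we get from Corollary~\ref{cor:window}.
Every odd prime that divides the product divides $\sigma$, so we may assume $\sigma>1$.
By~\eqref{eq:size}, $\log\sigma\le2h/c$.

\subsection{Two Kinds of Queries}

\begin{lemma}
\label{lem:queries}
Each of the following can be done with high probability in $\Ot(Sn)$ bit operations.
\begin{enumerate}
\item[(a)] \textsc{Probe}. Given a factorization $\sigma=b_1\cdots b_q$ into pairwise coprime integers above $1$, and indices $u_1,\dots,u_q\in(c,c']$, output $s_{u_t}\pt{b_t}$ for every $t$.
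\item[(b)] \textsc{PowerTest}. Given a divisor $b>1$ of $\sigma$ and an index $u\in[c,c']$, decide whether
\[
f_b(u):=\prod_{u<i\le c'}s_i\pt b
\]
equals $b^a$ for an integer $a\ge0$, and if so output $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take any coprime factorization $\sigma=b_1\cdots b_q$ and any $i_1,\dots,i_q\in[c,c']$. Set
\[
k=c'-\rho,\qquad \beta=\lceil2\log\sigma\rceil,\qquad d_i=\prod_{t:\ i>i_t-\rho}b_t^2 .
\]
Give depth $i_t-\rho$ to the primes dividing $b_t$, and depth $k$ to all other primes, including $2$.
This is a plan. Indeed $(k+1)\beta=\Ot(n)$, and for $p\mid b_t$ and $i>j_p$ we have
\[
v_p(d_i)=2v_p(\sigma)>v_p(s_{c-\rho})\ge v_p(s_{j_p+1}).
\]
Let $A$ be the output of $\textsc{Perturb}$, and compute its first $\rho+1$ invariant factors with $\textsc{Leading}$.

For (a), take $i_t=u_t-1$. Theorem~\ref{thm:shift} gives $s_{\rho+1}(A)\pt{b_t}=s_{u_t}\pt{b_t}$ for all $t$.

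For (b), assign the index $u$ to the factor $\sigma\pt b$ and the index $c'$ to the rest of $\sigma$, and call the resulting matrix $A$.
Build a second matrix $A'$ with the index $c'$ on all of $\sigma$.
The two plans have the same $k$ and $\kappa$, and their depths differ only at primes dividing $b$.
The two determinants have the same sign by~\eqref{eq:small}. So Theorem~\ref{thm:shift} gives
\[
f_b(u)=\frac{\prod_{i>\rho}s_i(A)}{\prod_{i>\rho}s_i(A')}
=\frac{\det A}{\det A'}\cdot\prod_{i\le\rho}\frac{s_i(A')}{s_i(A)} .
\]
Draw a fresh random prime $Q$, and evaluate the right side modulo $Q$ using Fact~\ref{fact:tools}(b).
Each matrix-vector product costs $\Ot(S)$.
Compare the result with $b^a\bmod Q$ for every $a$ such that $b^a\le2^h$.
Since $f_b(u)\le2^h$, the answer is right unless $Q$ divides $\det A\cdot\det A'$ or one of the nonzero numbers $f_b(u)-b^a$.
Only $\Ot(n^2)$ primes do so.
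\end{proof}

\subsection{Primes with Small Exponent}

For a prime $p\mid\sigma$, the sequence $v_p(s_{c+1}),\dots,v_p(s_{c'})$ is nonincreasing.
Call its maximal constant segments the \emph{runs} of $p$.

\begin{lemma}
\label{lem:lockstep}
Let $r\ge1$. With $O(r\log n)$ calls to \textsc{Probe} and $\Ot(rn^2)$ further bit operations, we can find a coprime factorization $\sigma=\sigma_1\sigma_2$, together with $\prod_{c<i\le c'}s_i\pt{\sigma_1}$, such that $\sigma_2$ has at most $(\log\sigma)/r$ distinct prime factors.
\end{lemma}

\begin{proof}
Consider first a single prime $p$, whose next run starts at index $u$.
Probe $u$, and then find the end $u'$ of the run by binary search.
This takes at most $1+\lceil\log n\rceil$ probes. The search branches only on tests of the form $v_p(s_i)=v_p(s_u)$ with $i\ge u$.
The run contributes $(s_u\pt p)^{u'-u+1}$ to the product.

We carry out this procedure for all primes of $\sigma$ at once, for $r$ runs each.
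We maintain a coprime factorization of $\sigma$, initially with one part, in which all primes of a part have had the same test outcomes so far.
All primes of a part therefore ask for the same index, and one call to \textsc{Probe} serves every part. Idle parts get an arbitrary index.

Suppose a part $b$ has to compare $x=s_u\pt b$ with $y=s_i\pt b$, where $y\mid x$.
The test fails exactly at the primes dividing $x/y$.
So we replace $b$ by $b\pt{x/y}$ and $b/b\pt{x/y}$, discard a factor equal to $1$, and restrict $x$ to each new part.
When a part completes a run $[u,u']$, we multiply a global product $\Phi$ by $x^{u'-u+1}$.
There are at most $\log\sigma$ parts and all numbers have $\Ot(n)$ bits, so this costs $\Ot(n^2)$ per probe.

At the end, let $\sigma_1$ be the product of the parts whose runs have reached $c'$, and let $\sigma_2=\sigma/\sigma_1$.
The required product is $\Phi\pt{\sigma_1}$.
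A prime $p\mid\sigma_2$ has more than $r$ runs, so $v_p(\sigma)\ge v_p(s_{c+1})\ge r$.
There are at most $(\log\sigma)/r$ such primes.
\end{proof}

\subsection{Primes with Large Exponent}

If we knew the prime factors of $\sigma_2$, one \textsc{PowerTest} for each would finish the job.
Instead we treat a composite number as if it were prime, and show that a failed test lets us split it.

\begin{lemma}
\label{lem:split}
Let $\sigma_2\mid\sigma$ have $g\ge1$ distinct prime factors.
Then $\prod_{c<i\le c'}s_i\pt{\sigma_2}$ can be computed with $O(g\log n)$ queries and $\Ot(gn)$ further bit operations.
\end{lemma}

\begin{proof}
We keep a list of pairwise coprime integers above $1$, none of them a perfect power, whose prime factors are together those of $\sigma_2$.
Initially it contains the root of $\sigma_2$.
Take an unprocessed $b$ from the list, and call \textsc{PowerTest} at $u=c$.
If $f_b(c)=b^a$, record this value and mark $b$ as processed.

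Otherwise $f_b(c)$ is not a power of $b$, while $f_b(c')=1$ is.
Bisect, always keeping one endpoint of each kind. This finds an index $u$ such that $f_b(u)$ is a power of $b$ and $f_b(u-1)$ is not.
Hence $x=s_u\pt b=f_b(u-1)/f_b(u)$ is not a power of $b$.
Obtain $x$ from \textsc{Probe}, and compute a coprime base of $\{b,x\}$.
It has the same prime factors as $b$, so each of its elements divides $b$.

This base has at least two elements.
If it were $\{z\}$, then $b$ would be a power of $z$, so $b=z$, and $x$ would be a power of $b$.
We replace $b$ in the list by the roots of the base elements.

Each replacement lengthens the list, and the list has at most $g$ entries.
So there are fewer than $g$ replacements, each costing $O(\log n)$ queries.
The answer is the product of the recorded values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Apply Lemma~\ref{lem:lockstep} with $r=\lceil\sqrt{h/c}\,\rceil$.
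Then $\sigma_2$ has at most $2h/(cr)\le2r$ distinct prime factors. If $\sigma_2>1$, apply Lemma~\ref{lem:split} to it.
In total we make $\Ot(\sqrt{n/c})$ queries, each with fresh randomness, and each costs $\Ot(Sn)$ by Lemma~\ref{lem:queries}.
\end{proof}

\section{Exact Determinant of SDDM Matrices}
\label{sec:det}

By Fact~\ref{fact:solver} and Kirchhoff's theorem, Theorems~\ref{thm:count} and~\ref{thm:smith} are the case $S=\Theta(m)$ of the following statement.

\begin{theorem}
\label{thm:general}
Let $M\in\Z^{n\times n}$ be $S$-solvable, with $S=O(n^{\omega-1})$.
With high probability, $\det M$ can be computed in $\Ot\big(n^{4/3}S^{1-\frac1{3(\omega-1)}}\big)$ bit operations, and the Smith form of $M$ in $\Ot\big(n^{3/2}S^{1-\frac1{2(\omega-1)}}\big)$ bit operations.
\end{theorem}

\begin{algorithm}[ht]
\caption{$\textsc{ExactDet}(M)$}
Set $w\gets\min(n,\lfloor S^{1/(\omega-1)}\rfloor)$ and $c\gets\lceil n^{1/3}w^{2/3}\rceil$\;
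Compute $s_1,\dots,s_c$ by Corollary~\ref{cor:window}. When $i>\rho$ is the first unknown index, use a window of width $\min(i,w,n-i+1)$\;
Set $N\gets$ the odd part of $s_1\cdots s_c$\;
\While{$c<n$}{
Set $c'\gets\min(2c,n)$, and multiply $N$ by the odd part of $\prod_{c<i\le c'}s_i$ (Theorem~\ref{thm:tail})\;
Set $c\gets c'$\;
}
Draw a random prime $Q$, and compute $\det M$ modulo $Q$\;
Output the number $\pm2^aN$, with $0\le a\le h$, that has this residue\;
\end{algorithm}

\begin{proof}
\textbf{Correctness.}
Since $S\ge n$ and $\omega\le3$, we have $c\ge w\ge\lfloor\sqrt n\rfloor>2\rho$. So Theorem~\ref{thm:tail} applies.
With high probability, $N$ is the odd part of $|\det M|$ when the loop ends.
Then $\det M$ is one of the $2(h+1)$ candidates in the last line.
Each other candidate differs from it by a nonzero integer of $O(h)$ bits. With high probability $Q$ divides none of these differences.

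\textbf{Running time.}
Each window costs $\Ot(Sn+nw^{\omega-1})=\Ot(Sn)$.
The first unknown index doubles until it reaches $w$, and then grows by $w$ per window.
So Line 2 uses $O(\log n+c/w)$ windows.
The loop has $O(\log n)$ iterations, each of cost $\Ot(Sn\sqrt{n/c})$ in terms of the initial $c$.
The last two lines cost $\Ot(Sn)$. The total is
\[
\Ot\left(Sn\left(\frac cw+\sqrt{\frac nc}\right)\right)
=\Ot\left(Sn\left(\frac nw\right)^{1/3}\right)
=\Ot\left(n^{4/3}S^{1-\frac1{3(\omega-1)}}\right).
\]

\textbf{Smith form.}
Run Line 2 with $c=\lceil\sqrt{nw}\,\rceil$.
The sequence $s_c,\dots,s_n$ is a divisibility chain, so by~\eqref{eq:size} it takes at most $1+h/c$ distinct values.
As in~\cite{EGV00}, we locate each change by binary search, here with windows of width $1$.
The number of windows is $\Ot(c/w+n/c)=\Ot(\sqrt{n/w})$, which gives the second bound.
\end{proof}

Line 2 can stop as soon as it meets a factor equal to $1$.
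So $\Ot(mn)$ bit operations suffice for every graph as in Theorem~\ref{thm:count} whose sandpile group is generated by at most $m^{1/(\omega-1)}$ elements.

\section{A Conditional Lower Bound}
\label{sec:lower}

Musco et al.~\cite{MNS18} showed that accurate determinants detect triangles.
We use the same kind of series expansion, with a double cover to isolate longer cycles.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $k\ge3$, and take a directed graph with $m$ arcs and $N\le2m$ vertices.
As in color-coding~\cite{AYZ95}, color the vertices at random by $\Z/k$, and keep only the arcs from a color $i$ to the color $i+1$.
A given $k$-cycle survives with constant probability.
Let $B$ be the adjacency matrix of the resulting graph with its directions removed.
Let $B'$ be obtained from $B$ by negating the entries between colors $k-1$ and $0$.

A closed walk has negative sign in $B'$ exactly when it winds around the colors an odd number of times.
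So $\Delta_t=\tr B^t-\tr(B')^t$ satisfies $0\le\Delta_t\le2N^t$, and it vanishes for $t<k$.
Moreover $\Delta_k$ is $4k$ times the number of surviving directed $k$-cycles.
For $x=N^{k+1}$ we have
\[
\ln\frac{\det(xI-B')}{\det(xI-B)}=\sum_{t\ge k}\frac{\Delta_t}{t\,x^t}.
\]
This is at least $4x^{-k}$ if a $k$-cycle survives, and at most $(N/x)^{k+1}=x^{-k}$ otherwise.

Let $B''$ be the adjacency matrix of the double cover in which exactly the negated edges change sheets.
Splitting vectors into their symmetric and antisymmetric parts gives
\[
\det(xI-B'')=\det(xI-B)\det(xI-B').
\]
So the determinants of $xI-B$ and $xI-B''$ distinguish the two cases.
Both are integer SDDM matrices with $O(m)$ nonzero entries.
After padding with an identity block, they correspond to graphs with $n=\Theta(m)$ vertices, $O(n)$ edges and weights at most $n^{k+1}$.
Counting their spanning trees in $O(n^{2-\epsilon})$ time would therefore detect $k$-cycles in $O(m^{2-\epsilon})$ time, for $0<\epsilon<1$.
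\end{proof}

\appendix

\section{Deferred Proofs}
\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
For $p\le P$, the residues of the variables are within total variation distance $4np/P^4$ of uniform.
So $\mathcal E_p$ fails with probability at most $4/P^2+4n/P^3$. There are at most $P$ such primes.

Now let $p>P$. The event $\mathcal E_p$ holds at some point over $\F_p$.
From each of its matrices, choose a minor that certifies the rank at that point.
The product of these minors is a nonzero polynomial of degree at most $12n$, and $\mathcal E_p$ holds wherever it does not vanish.
Each variable takes each residue with probability at most $1/p+1/P^4\le2/P$.
By the Schwartz--Zippel lemma, the polynomial vanishes with probability at most $24n/P$.
A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}(b)]
We apply refinement with exact integer residuals~\cite{Wan06} twice.
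The argument for transposes is identical.

\emph{Solving with $M$.}
Let $r$ be an integer vector with $T=O(\ell)$ bits per entry.
Write $r=\sum_{t=1}^T2^{T-t}b_t$ with $b_t\in\{-1,0,1\}^n$, and set $y_0=0$.
For $t=1,\dots,T$, run the solver of Definition~\ref{def:solvable} on $2y_{t-1}+b_t$. Round its output to an integer vector $x_t$, and set
\[
y_t=2y_{t-1}+b_t-Mx_t .
\]
Then $\norm{y_t}\le\norm{y_{t-1}}/2+2n^{C+1/2}$. So $\norm{y_t}\le4n^{C+1/2}$, and every vector involved has $O(\log n)$-bit entries.
By telescoping,
\[
M^{-1}r=\sum_{t=1}^T2^{T-t}x_t+M^{-1}y_T .
\]
The last term has norm at most $4n^{2C+1/2}\le2^{\ell-1}$.
So in $\Ot(S\ell)$ bit operations we obtain an integer vector $x$ that is within $1$ of $2^{-\ell}M^{-1}r$ in every coordinate.

\emph{Solving with $A$.}
Start from $r_0=b$. Given $r_{t-1}$, let $\hat x_t$ be the vector just described for $r=r_{t-1}$, and set
\[
r_t=2^\ell r_{t-1}-A\hat x_t .
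\]
By~\eqref{eq:small} and $\kappa=2\ell$, we have $A\cdot2^{-\ell}M^{-1}=2^\ell(I+F_k)$. Hence
\[
\norm{r_t}\le2^\ell\norm{F_k}\norm{r_{t-1}}+\sqrt n\norm A\le\norm{r_{t-1}}/2+\sqrt n\norm A .
\]
So all residuals have $O(\ell)$-bit entries.
The product $A\hat x_t$ is computed exactly in $\Ot(S\ell)$ bit operations, using the sparsity of $M$ and the Toeplitz structure of $U$ and $V$.
After $T'$ steps,
\[
A^{-1}b=\sum_{t=1}^{T'}2^{-\ell t}\hat x_t+2^{-\ell T'}A^{-1}r_{T'} .
\]
Since $\norm{A^{-1}}\le1$, taking $T'=B/\ell+O(1)$ makes the error at most $2^{-B}$.
Both sums above can be formed in nearly linear time by divide and conquer.
The total cost is $\Ot(S(B+\ell))=\Ot(S(B+\beta))$.
\end{proof}

\end{document}
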